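# Short convergence proofs for the randomized low-rank quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the convergence theorems of Duan and Lyu for their randomized low-rank quasi-Newton method. Superlinear convergence to non-isolated minima follows from one integration along the search line, continued slightly past the new iterate. This uses the Polyak–Łojasiewicz inequality directly, with no error bound and no information about the set of minimizers. The improved linear rate follows from one matrix inequality and Jensen's inequality. A moment bound gives its high-probability version with a smaller failure probability. Beyond calculus, linear algebra and elementary probability, we use only the published error bound for randomly pivoted Cholesky, and only for the linear rate.

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ be a smooth, possibly nonconvex objective, to be minimized by the preconditioned iteration

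$$\theta_{n+1}=\theta_n+p_n,\qquad p_n=-B_n^{-1}\nabla f(\theta_n).\tag{1}$$

In the *Randomized Low-rank Quasi-Newton* method (RLQN) of Duan and Lyu [2], $B_n$ is a random rank-$k$ approximation of the Hessian plus a multiple of the identity. Their main results are a global guarantee for (1), a local linear rate governed by the tail of the Hessian spectrum, and a local rate of order $3/2$ when the Hessian has rank at most $k$. Most of the work goes into the two local results. We reprove all three, together with the high-probability corollary.

**Looking past the new iterate.** The difficulty in the superlinear result is to show $\|p_n\|=O(\|\nabla f(\theta_n)\|)$ although $B_n$ is nearly singular. If the step were much longer than this, then $f$ would keep decreasing along $p_n$ beyond $\theta_{n+1}$. But the gradient at $\theta_{n+1}$ is small, so the Polyak–Łojasiewicz (PL) inequality leaves little room for further decrease. Comparing these two amounts bounds the step.

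**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $g_n=\nabla f(\theta_n)$, $H_n=\nabla^2f(\theta_n)$ and $\log_+x=\max\{\log x,0\}$. For a positive semidefinite (PSD) matrix $H$, a best rank-$r$ approximation is denoted $[\![H]\!]_r$.

**Related works and Contribution.** Table 1 compares the ingredients of the local proofs.

| Result | Proof in [2] | Proof here |
|---|---|---|
| Linear rate | Matrix comparison, good and bad steps, Borel–Cantelli | One matrix inequality, Jensen |
| High-probability bound | Martingale, Azuma–Hoeffding, counting over scales | One moment, Markov |
| Superlinear rate | Manifold of minimizers, range and kernel projections, quadratic growth, resolvent perturbation, a Lyapunov stability theorem | One integral along the search line, induction |

Table 1: Ingredients of the local convergence proofs.

The shortest earlier route to the superlinear rate that we know has two stages. First, PL implies an error bound, by a gradient-flow argument or by Ekeland's principle; see [10, 11]. Second, the step is compared with the distance to the solution set, as in Li, Fukushima, Qi and Yamashita [6] and, in much greater generality, Lee and Wright [5]. Our Lemma 12 is about as long as the second stage alone and makes the first unnecessary.

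In later work [3], Duan and Lyu obtain linear and order-$3/2$ rates for a related method on convex objectives with quadratic growth. Their linear estimate concerns the gradient norm. Converting it directly into a distance estimate costs a factor $L/\mu$, which Theorem 2 does not allow.

Several of our ingredients are known:

- The proof of Theorem 1 is the descent argument of [2], with a shorter ending and a check that the step stays where smoothness is assumed.
- Jensen's inequality is applied to the random contraction factor in [3].
- Inequality (9) is a quadratic case of the familiar contraction of projected and proximal gradient steps; compare [8].
- Estimates of the form (13) come from Mishchenko [7]; see also [3, Lem. 4.1].
- Applying PL at the new iterate goes back to Nesterov and Polyak [9].

The main new ingredient is the continuation past the new iterate in Lemma 12, which we have not seen elsewhere.

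## 2. Statement of the algorithm

Randomly pivoted Cholesky (RPC) [1] acts on a PSD matrix $H$ as follows. Start from the residual $E=H$. Draw an index $s$ with probability $E_{ss}/\operatorname{tr}E$ and update

$$E\leftarrow E-\frac{Ee_se_s^TE}{E_{ss}},\tag{2}$$

where $e_s$ is the $s$th coordinate vector. Do this $k$ times, stopping early if $E=0$. The subtracted terms sum to a matrix $FF^T=H-E$.

**Algorithm 1** (one step of RLQN [2] at a PSD Hessian)

1. Run RPC with fresh randomness to obtain $H_n=F_nF_n^T+E_n$.
2. Set $\delta_n=\min\{L,\max\{\operatorname{tr}E_n,\sqrt{L_H\|g_n\|}\}\}$, with $L,L_H$ as in A1 below.
3. Apply (1) with $B_n=F_nF_n^T+\delta_nI$.

The full algorithm has a safeguard: it factors $H_n+LI$ instead if it meets a nonpositive pivot or finds $\|F_nF_n^T\|>L$. Lemma 6 shows that this never happens in the local analysis. If $g_n=0$, the sequence stays at $\theta_n$.

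## 3. Main results

The assumptions and the numbering of the four results follow [2].

**A1 (Smoothness).** *The function $f$ is $C^2$ and bounded below. On a convex set $\mathcal L\supseteq\{f\le f(\theta_0)\}$, its gradient is $L$-Lipschitz and its Hessian is $L_H$-Lipschitz, where $L,L_H>0$.*

**Theorem 1 (Global convergence).** *Assume A1. Let $C>1/3$ and $A=\frac12-\frac1{6C}$. Suppose the matrices in (1) satisfy $\sup_n\|B_n\|<\infty$ and*

$$B_n\succeq H_n,\qquad \lambda_{\min}(B_n)\ge\min\{L,\sqrt{CL_H\|g_n\|}\}.\tag{3}$$

*Then $g_n\to0$, and for every $n\ge1$,*

$$\min_{0\le j<n}\|g_j\|\le\left(\frac{f(\theta_0)-\inf f}{A\sum_{j=0}^{n-1}\|B_j\|^{-1}}\right)^{1/2}.$$

The local results concern RLQN near a local minimizer $\theta_*$. Each uses one of the following conditions on an open ball $U$ centered at $\theta_*$.

**A2 (Approximately low rank).** *There are $\mu>0$, $\rho\in(0,1)$ and $1\le r\le N$ such that every Hessian $H=\nabla^2f(\theta)$ with $\theta\in U$ satisfies $H\succeq\mu I$ and $\operatorname{tr}(H-[\![H]\!]_r)\le\rho\lambda_{\max}(H)$.*

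**A3 (Low rank and PL).** *On $U$, the Hessian is PSD of rank at most $k$, and $f-f(\theta_*)\le\frac1{2\mu}\|\nabla f\|^2$ for some $\mu>0$.*

**Theorem 2 (Linear local convergence).** *Assume A1 and A2, and let $\varepsilon_0>0$ satisfy*

$$k\ge r\left(\frac1{\varepsilon_0}+1+\log_+\frac{2^r}{\varepsilon_0}\right).\tag{4}$$

*If $\theta_0$ is close enough to $\theta_*$, then $\theta_n\to\theta_*$ almost surely, and for all $n\ge0$,*

$$\mathbb E\|\theta_n-\theta_*\|\le\left(1-\frac{\mu}{4\mu+8(1+\varepsilon_0)\rho L}\right)^n\|\theta_0-\theta_*\|.$$

**Corollary 3 (Local iteration complexity).** *In the setting of Theorem 2, put $\kappa=(\mu+2(1+\varepsilon_0)\rho L)/\mu$. For $\varepsilon\in(0,1)$ and $n=\lfloor5\kappa\log\varepsilon^{-1}\rfloor$,*

$$\mathbb P(\|\theta_n-\theta_*\|>\varepsilon)\le\varepsilon^{\kappa}.$$

The failure probability in [2] is $(\varepsilon/\|\theta_0-\theta_*\|)^{\kappa/40}$, which is larger when $\|\theta_0-\theta_*\|\le1$.

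**Theorem 4 (Superlinear local convergence).** *Assume A1 and A3. If $\theta_0$ is close enough to $\theta_*$, then almost surely $g_n\to0$ and*

$$\|g_{n+1}\|\le\frac{24\sqrt{L_H}}{\mu}\|g_n\|^{3/2}\qquad\text{for all }n\ge0.$$

**Remark 5.** Condition (4) is the sampling condition of [2, Thm. 10], which the proof of [2, Thm. 2] invokes. We therefore read the "$2r$" in the statement of the latter as a misprint for $2^r$, and make no claim for the literal expression. Our proof uses (4) only through the conclusion of Theorem 7 below, so sharper sampling conditions, such as those of Epperly [4], can be substituted.

## Appendix A. Preliminary lemmas

We assume A1 throughout. If $\theta_n$ and $\theta_n+v$ lie in $\mathcal L$, Taylor's theorem gives

$$f(\theta_n+v)-f(\theta_n)-\langle g_n,v\rangle\le\min\left\{\tfrac L2\|v\|^2,\ \tfrac12\langle v,H_nv\rangle+\tfrac{L_H}6\|v\|^3\right\},\tag{5}$$

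$$\|\nabla f(\theta_n+v)-g_n-H_nv\|\le\tfrac{L_H}2\|v\|^2.\tag{6}$$

Call $\theta_n$ *admissible* if $f(\theta_n)\le f(\theta_0)$ and $g_n\ne0$. Such a point lies in the closure of the open set $\{f<f(\theta_0)\}\subseteq\mathcal L$, so $\|H_n\|\le L$. In proofs about a single step we often drop the index $n$.

**Lemma 6.** *Let $\theta_n$ be admissible with $H_n\succeq0$. Then RLQN does not use its safeguard, and*

$$B_n\succeq\delta_nI,\qquad 0\preceq B_n-H_n\preceq\delta_nI.\tag{7}$$

*In particular, (3) holds with $C=1$. If $\operatorname{rank}H_n\le k$, then $E_n=0$.*

**Proof.** By Cauchy–Schwarz, (2) keeps the residual PSD. Hence all sampled pivots are positive, and both $E$ and $FF^T$ lie between $0$ and $H\preceq LI$. The safeguard is therefore inactive, and $\|E\|\le\min\{L,\operatorname{tr}E\}\le\delta$. Since $B=FF^T+\delta I$ and $B-H=\delta I-E$, (7) follows. Finally, each update (2) retains the old kernel and adds $e_s$ to it, so the rank drops at every update. ∎

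The next result is the only one we import. It is also used without proof in [2], and it plays no part in Theorems 1 and 4.

**Theorem 7 ([1, Thm. 5.1]).** *If $H$ is PSD and (4) holds, the residual after $k$ steps of RPC satisfies*

$$\mathbb E\operatorname{tr}E\le(1+\varepsilon_0)\operatorname{tr}(H-[\![H]\!]_r).$$

## Appendix B. Global convergence analysis

**Lemma 8 (Descent).** *Let $\theta_n$ be admissible and assume (3). For every $s>0$ such that $a(s):=1-\frac s2-\frac{s^2}{6C}>0$, we have $\theta_n+sp_n\in\mathcal L$ and*

$$f(\theta_n+sp_n)\le f(\theta_n)-s\,a(s)\langle g_n,B_n^{-1}g_n\rangle.\tag{8}$$

**Proof.** Put $\lambda=\lambda_{\min}(B)$ and $b=\langle p,Bp\rangle=-\langle g,p\rangle=\langle g,B^{-1}g\rangle>0$. Suppose first that $\theta+sp\in\mathcal L$. If $\lambda\ge L$, then $L\|p\|^2\le b$, and the first bound in (5) gives (8). Otherwise $CL_H\|p\|\le CL_H\|g\|/\lambda\le\lambda$. Then $L_H\|p\|^3\le b/C$ and $\langle p,Hp\rangle\le b$, and the second bound gives (8).

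If $\theta+sp\notin\mathcal L$, then $f(\theta+sp)>f(\theta)$. As $p$ is a descent direction, $f(\theta+s'p)=f(\theta)$ for some $s'\in(0,s)$. This point lies in $\mathcal L$ and $a(s')>0$, contradicting the case just proved. ∎

**Proof of Theorem 1.** Induction using Lemma 8 with $s=1$ gives $f(\theta_j)-f(\theta_{j+1})\ge A\|g_j\|^2/\|B_j\|$ for all $j$, the case $g_j=0$ being trivial. Thus

$$A\sum_{j\ge0}\frac{\|g_j\|^2}{\|B_j\|}\le f(\theta_0)-\inf f.$$

Keeping the first $n$ terms gives the stated bound. The terms tend to zero and $\|B_j\|$ is bounded, so $g_j\to0$. ∎

**Remark 9.** Here, as in [2], (3) is a hypothesis of Theorem 1. Lemma 6 verifies it for RLQN where the Hessian is PSD. We do not assert it at indefinite Hessians.

## Appendix C. Proof of local linear convergence

Assume A2, and write

$$x_n=\theta_n-\theta_*,\qquad D=(1+\varepsilon_0)\rho L,\qquad Y_n=\frac{4(\mu+\delta_n)}\mu,\qquad K=\frac{4(\mu+2D)}\mu=4\kappa.$$

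By strong convexity, $\theta_*$ minimizes $f$ on $U$ and is the only stationary point there. In particular, $\theta_*\in\mathcal L$ once $\theta_0\in U$, which we assume.

**Lemma 10 (Contraction).** *If $\theta_n\in U$ is admissible and $\|x_n\|\le\frac{\mu^2}{2L_H(\mu+L)}$, then $\|x_{n+1}\|\le(1-1/Y_n)\|x_n\|$.*

**Proof.** With $M=B-H$, the update reads

$$x_{n+1}=B^{-1}Mx+B^{-1}(Hx-g).$$

By (7) and $H\succeq\mu I$, we have $M^2\preceq\delta M\preceq\delta(B-\mu I)$. The eigenvalues of $B$ are at least $\delta$, so

$$\|B^{-1}M\|^2=\|B^{-1}M^2B^{-1}\|\le\sup_{b\ge\delta}\frac{\delta(b-\mu)}{b^2}\le\sup_{b\ge\delta}\frac{\delta}{b+\mu}=1-\frac4Y.\tag{9}$$

Hence $\|B^{-1}Mx\|\le(1-2/Y)\|x\|$. For the other term, use $B\succeq H\succeq\mu I$, then (6) with $v=-x$, and finally $\delta\le L$:

$$\|B^{-1}(Hx-g)\|\le\frac{L_H}{2\mu}\|x\|^2\le\frac{\mu\|x\|}{4(\mu+L)}\le\frac{\|x\|}Y.$$

Adding the two bounds proves the claim. ∎

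**Proof of Theorem 2.** Take $\theta_0\in U$ with

$$\|x_0\|\le\min\left\{\frac{\mu^2}{2L_H(\mu+L)},\ \frac{D^2}{LL_H},\ \frac12\right\}.$$

By induction using Lemmas 6, 8 and 10, both $f(\theta_n)$ and $\|x_n\|$ are nonincreasing. Thus Lemma 10 applies whenever $x_n\ne0$. Since $Y_n\le4(\mu+L)/\mu$, we get $x_n\to0$ for every outcome of the pivots.

Let $\mathbb E_n$ denote expectation conditional on $\theta_0,\dots,\theta_n$. We have $L_H\|g_n\|\le L_HL\|x_n\|\le D^2$, so $\delta_n\le\operatorname{tr}E_n+D$. When $x_n\ne0$, Theorem 7 and A2 give $\mathbb E_n\operatorname{tr}E_n\le D$, and therefore

$$\mathbb E_nY_n\le K.\tag{10}$$

Lemma 10 and the concavity of $y\mapsto1-1/y$ now give $\mathbb E_n\|x_{n+1}\|\le(1-1/K)\|x_n\|$. This also holds when $x_n=0$. Taking expectations and iterating proves the theorem. ∎

**Proof of Corollary 3.** The inequality $e^u\ge eu$ gives

$$(1-1/Y_n)^K\le e^{-K/Y_n}\le\frac{Y_n}{eK}.$$

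By Lemma 10 and (10), $\mathbb E_n\|x_{n+1}\|^K\le e^{-1}\|x_n\|^K$. For $n=\lfloor\frac54K\log\varepsilon^{-1}\rfloor$, Markov's inequality yields

$$\mathbb P(\|x_n\|>\varepsilon)\le e^{-n}\varepsilon^{-K}\|x_0\|^K\le e\,2^{-K}\varepsilon^{K/4}\le\varepsilon^\kappa,$$

because $\|x_0\|\le\frac12$ and $K\ge4$. ∎

**Remark 11.** Inequality (9) also repairs a step of [2, Lem. 14], whose proof uses $\|(X+Z)^{-1}X\|\le1$ for $X\succ0$ and $Z\succeq0$. This can fail for noncommuting matrices. For $X=\operatorname{diag}(1,2)$ and $Z=t\mathbf 1\mathbf 1^T$, the norm tends to $\sqrt{10}/3>1$ as $t\to\infty$.

## Appendix D. Proof of local superlinear convergence

**Lemma 12 (Step length).** *Let $\theta_n$ be admissible, with $H_n\succeq0$, $B_n=H_n+\delta_nI$ and $\delta_n=\sqrt{L_H\|g_n\|}\le\mu/18$. Suppose that*

$$0\le f-f(\theta_*)\le\frac1{2\mu}\|\nabla f\|^2\tag{11}$$

*at all points within distance $2\delta_n/L_H$ of $\theta_n$. Then*

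$$\|p_n\|\le\min\left\{\frac{\delta_n}{L_H},\ \frac{16\|g_n\|}\mu\right\},\qquad\|g_{n+1}\|\le\frac{24\delta_n}\mu\|g_n\|.$$

**Proof.** Put $\ell=\|p\|>0$. Since $B\succeq\delta I$, we have $\ell\le\|g\|/\delta=\delta/L_H$.

For $0\le t\le\frac13$, consider the point $\theta_{n+1}+tp=\theta_n+(1+t)p$. It satisfies (11). It also lies in $\mathcal L$, by Lemma 8 with $C=1$, since $a(4/3)=1/27>0$. Substituting $Hp=-g-\delta p$ into (6) gives

$$\nabla f(\theta_{n+1}+tp)=-tg-(1+t)\delta p+w_t,\qquad\|w_t\|\le\frac{(1+t)^2}2L_H\ell^2.\tag{12}$$

The bound on $\ell$ and the case $t=0$ give

$$L_H\ell\le\delta,\qquad\|g_{n+1}\|\le\tfrac32\delta\ell.\tag{13}$$

Taking the inner product of (12) with $p$, and using $(1+t)-\frac12(1+t)^2=\frac12(1-t^2)\ge\frac38$, we obtain

$$-\frac{d}{dt}f(\theta_{n+1}+tp)\ge\tfrac38\delta\ell^2-t\|g\|\ell.$$

Integrate from $0$ to $\tau=6\delta/\mu\le\frac13$. By (11), the total decrease is at most $f(\theta_{n+1})-f(\theta_*)\le\|g_{n+1}\|^2/(2\mu)$. Hence

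$$\frac38\tau\delta\ell^2-\frac{\tau^2}2\|g\|\ell\le\frac{9\delta^2\ell^2}{8\mu}.\tag{14}$$

Dividing by $\delta^2\ell/\mu$ gives $\frac94\ell-18\|g\|/\mu\le\frac98\ell$, that is, $\ell\le16\|g\|/\mu$. The gradient bound follows from (13). ∎

**Proof of Theorem 4.** Put $\gamma(\theta)=\sqrt{L_H\|\nabla f(\theta)\|}$. Choose an open ball $V\subseteq U$, with center $\theta_*$ and radius $d$, on which $f\ge f(\theta_*)$ and $\gamma\le\min\{L,\mu/96\}$. By A3, (11) holds on $V$. We show by induction that

$$f(\theta_n)\le f(\theta_0),\qquad\|\theta_n-\theta_*\|+\frac{2\gamma(\theta_n)}{L_H}<d.\tag{15}$$

By continuity, this holds for $n=0$ when $\theta_0$ is close enough to $\theta_*$.

Suppose (15) holds at $n$. If $g_n=0$, the sequence is constant from then on and there is nothing to prove. Otherwise Lemma 6 gives $E_n=0$, so $\delta_n=\gamma(\theta_n)$ and $B_n=H_n+\delta_nI$. By (15), all points within $2\delta_n/L_H$ of $\theta_n$ lie in $V$. Lemma 12 therefore gives

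$$\|g_{n+1}\|\le\frac{24\sqrt{L_H}}\mu\|g_n\|^{3/2}=\frac{24\delta_n}{\mu}\|g_n\|\le\frac14\|g_n\|.\tag{16}$$

So $\gamma$ at least halves, and the term $2\gamma/L_H$ in (15) falls by at least $\delta_n/L_H$. The distance term rises by at most $\|p_n\|\le\delta_n/L_H$. Also $f(\theta_{n+1})\le f(\theta_n)$ by Lemma 8. Thus (15) holds at $n+1$. Consequently (16) holds at every step, which proves the theorem. ∎

**Remark 13.** The same computation gives the optimal asymptotic constant. By Lemma 12, $L_H\ell\le16\delta^2/\mu=o(\delta)$ along the iteration, so $\|w_t\|=o(\delta\ell)$ in (12). The constants $\frac32$, $\frac38$ and $\frac98$ in (13) and (14) then become $1+o(1)$, $1-o(1)$ and $\frac12+o(1)$. Taking $\tau=\delta/\mu$ gives $\ell\le(1+o(1))\|g\|/\mu$, and hence

$$\|g_{n+1}\|\le(1+o(1))\frac{\sqrt{L_H}}{\mu}\|g_n\|^{3/2}.$$

This is attained by $f(\theta)=\mu\theta^2/2$ on $\mathbb R$, for which $g_{n+1}=\delta_ng_n/(\mu+\delta_n)$.
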